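# Globally Optimal Maximum-Likelihood TDOA-Based Source Localization at Low Noise for Every Geometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing guarantees for computing the maximum-likelihood (ML) source location from time-difference-of-arrival (TDOA) measurements require a well-conditioned geometry. We show that it suffices for the Gaussian noise to be small relative to the spacing of the sensors. Consider any $m$ distinct sensors in $\mathbb R^n$ with effective spacing $\ell$, any source, and noise level $\sigma$. We first prove that repeating a damped equation-error step drives the ML objective to its global optimal value at a linear rate, except with probability $e^{-2m}+O(n\sqrt m\log m\cdot\sigma/\ell)$. We then give a branching version that certifies global optimality to any prescribed accuracy. If $\sigma\le c\ell/m^{11}$ for an absolute constant $c$, then its expected number of arithmetic operations is polynomial in $m$, $n$, and the number of digits required. It declines to answer with probability at most $e^{-2m}$ and never answers incorrectly. Neither result involves a condition number, so both cover ambiguous geometries, singular Fisher information, and arbitrarily distant sources.**

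## I. Introduction

Locating an emitter from time-difference-of-arrival (TDOA) measurements is a basic task in navigation, acoustics, and wireless networks. Under Gaussian noise, the maximum-likelihood (ML) estimate solves a non-convex least-squares problem. Many methods therefore solve a different problem. Examples include equation-error estimators [1], [2], exact least squares on the squared equations [3], and semidefinite relaxation [4]. Their outputs need not maximize the likelihood.

Liu, Pun, and So [5] analyzed the ML objective itself. They showed that it is locally strongly convex at an optimal solution when the noise is small, and proposed to refine the estimate of [1] by the gradient descent or Levenberg-Marquardt method. Their noise threshold is the smallest eigenvalue of the normalized Fisher information matrix divided by further geometry-dependent constants. They note that it deteriorates once the source leaves the convex hull of the sensors. Pun and So [6] obtained a related result for range measurements. Zeng et al. [7] constructed a TDOA estimator that matches the ML estimator as the number of measurements grows, provided that the sensors do not concentrate on a quadric. They also recorded that they knew of no algorithm guaranteed to find the global ML solution.

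The analyses in [5] and [7] compare the initial point and the ML estimate through their distances to the true source. This is not possible for distant sources or for ambiguous or nearly collinear arrays, where widely separated locations fit the data almost equally well. We are thus led to ask whether good conditioning is needed to compute the ML estimate at all.

We show that it is not, provided that the noise level $\sigma$ is small relative to an effective sensor spacing $\ell$. Our two main results hold for every array of $m$ distinct sensors, every source, and every dimension $n$. First, a simple iteration converges linearly to the global optimal value with high probability when $\sigma\ll\ell/(n\sqrt m\log m)$; see Theorem 1. Its analysis excludes near-ties between competing solutions. Second, a branching method resolves these ties and certifies its answer. It runs in expected polynomial time when $\sigma/\ell$ is below an inverse polynomial in $m$, and it declines to answer only if no location fits the data; see Theorem 2 and Corollary 1. We know of no earlier guarantee of either kind that is uniform over the geometry.

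Several ingredients have precedents. The view of ML estimation as a projection in the space of measurements is developed in [8]. Repeatedly minimizing a normalized algebraic error is the idea behind the strict ML scheme of Kanatani and Sugaya [9], and related reweightings are used for range measurements [10], [11]. Turning an approximate solver into an exact one by using randomness in the data is a theme of the smoothed analysis of discrete problems [12], [13]. Lemma 2 provides a counterpart for projection onto an arbitrary compact set, using Minty's change of variables for monotone operators [14].

Section II states the problem, and Section III describes the methods. Section IV contains the proofs. Section V gives two examples, and Section VI concludes.

## II. Problem Formulation

Let $a_1,\dots,a_m\in\mathbb R^n$ be distinct sensors, where $m,n\ge2$, and let $N=m-1$. As in [5], a source $x^\star\in\mathbb R^n$ produces the measurement vector $d=p(x^\star)+\nu\in\mathbb R^N$, where

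$$p_i(x)=\|x-a_i\|_2-\|x-a_1\|_2,\qquad \nu_i=g_i-g_1\qquad(i=2,\dots,m),$$

and $g_1,\dots,g_m$ are independent $\mathcal N(0,\sigma^2)$ variables. The covariance of $\nu$ is $\sigma^2Q$ with $Q=I+\mathbf 1\mathbf 1^T$.

We equip $\mathbb R^N$ with the inner product $\langle u,v\rangle=u^TQ^{-1}v$ and its norm $\|\cdot\|$. Distances, volumes, and orthogonality in $\mathbb R^N$ always refer to this inner product, for which $\nu$ is isotropic. If $v_1=0$ and $\bar v$ is the mean of $v_1,\dots,v_m$, then $\|v\|^2=\sum_{i=1}^m(v_i-\bar v)^2$. Hence changing the reference sensor is an isometry, and

$$|v_i|\le\sqrt2\,\|v\|,\qquad \|v\|\le\|v\|_2. \tag{1}$$

The ML problem is

$$f^*=\inf_{x\in\mathbb R^n}\left\{f(x):=\|d-p(x)\|^2\right\}. \tag{2}$$

The infimum need not be attained. Let $\mathcal M$ be the closure of $p(\mathbb R^n)$, which is compact, and put $F(q)=\|d-q\|^2$. Then $f^*=\min_{\mathcal M}F$, and we fix a minimizer $\hat p\in\mathcal M$.

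The geometry enters our results only through the diameter $A$ of the array and its *effective spacing*

$$\ell=\min_j\Big(\sum_{i\ne j}\|a_i-a_j\|_2^{-2}\Big)^{-1/2}.$$

If $\Delta$ is the smallest distance between two sensors, then $\Delta/\sqrt m\le\ell\le\Delta$. Running time counts real arithmetic operations, comparisons, and square roots.

## III. Solution Methods

Both methods take a parameter $b$, which should be a small multiple of the anticipated value of $\|\nu\|$. Throughout,

$$0<b\le\ell/300,\qquad \theta=20b/\ell\le1/15,\qquad \mathcal B=\{y:\|y-d\|\le b\}.$$

For the computations we take the sensor with the earliest measured arrival as the reference and place it at the origin. Thus $a_1=0$ and $d_i\ge0$ for all $i$. If some $d_i>2A$, then $f^*>b^2$ by (1), and both methods reject the data at once.

### A. Equation-Error Step

Given a center $c\in\mathcal B$, define

$$p^c_i(x)=\frac{\|a_i\|_2^2+c_i^2-2a_i^Tx}{2(\|x\|_2+c_i)}$$

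on the set $X_c=\{x:\|x\|_2+c_i\ge\|a_i\|_2/3\text{ for }i=2,\dots,m\}$. The difference $p_i^c(x)-c_i$ is the equation error of [1] for the data $c$, divided by $2(\|x\|_2+c_i)$.

For $y,c\in\mathcal B$ and $0<\tau\le b^2$, the step $\mathrm{EE}(y,c,\tau)$ finds a point $x^+\in X_c$ at which

$$U(x)=\|y-p^c(x)\|^2+2\theta\|p^c(x)-c\|^2$$

is within $\tau$ of its infimum over $X_c$. It outputs $p(x^+)$ and stores $x^+$. Completing the square gives

$$U(x)=(1+2\theta)\|z-p^c(x)\|^2+\text{const},\qquad z=\frac{y+2\theta c}{1+2\theta}\in\mathcal B. \tag{3}$$

For a fixed range $\|x\|_2$, this is linear least squares on a sphere. The step is therefore a one-dimensional search, whatever the value of $n$.

### B. Iterated Method

Set $c^0=d$ and

$$c^{k+1}=p(x^{k+1})=\mathrm{EE}\big(d,\,c^k,\,2^{-k-2}\theta b^2\big). \tag{4}$$

The method stops if a center leaves $\mathcal B$. No initial location is needed.

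### C. Branching Method

This method keeps a finite set $P\subset\mathcal M$ of centers and a radius $r$. Let $\varepsilon\in(0,b^2)$ be the required accuracy.

Compute $q^0=\mathrm{EE}(d,d,\theta b^2/64)$, and reject the data if $F(q^0)>b^2/16$. Otherwise, set $P=\{q^0\}$ and $r=b/2$. While $\theta r^2>\varepsilon$, perform the following round with

$$w=\frac{r}{64\sqrt N},\qquad h=\frac{2\theta r^2}{w}=128\,\theta\sqrt N\,r .$$

1. *Probe.* For each $c\in P$, start from the subspace $V_c=\{0\}$. Choose an orthonormal basis of $V_c^\perp$. For every $v$ such that $v$ or $-v$ is in this basis, compute $q=\mathrm{EE}(d+hv,c,\theta r^2)$. If $\langle v,q-c\rangle>w$ for some $v$, then *accept* one such $q$, replace $V_c$ by the span of $V_c$ and $q-c$, and repeat with a new basis. Let $k_c$ be the final dimension of $V_c$.

2. *Branch.* Take a cubic lattice in $c+V_c$ that contains $c$ and has mesh $r/(16\sqrt{k_c})$. Let $Z_c$ consist of its points within distance $33r/32$ of $c$, with $Z_c=\{c\}$ if $k_c=0$. Compute $\mathrm{EE}(d,c',\theta r^2/256)$ for all $c\in P$ and $c'\in Z_c$.

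3. *Thin.* Among the outputs of item 2, keep those whose $F$-value is within $\theta r^2/64$ of the smallest. Replace $P$ by a subset of the kept points whose members are at least $\kappa r/2$ apart, such that every kept point is within $r/4$ of it. Then halve $r$.

At the end, return the location stored with any member of $P$.

The constant $\kappa$ depends on how we thin. *Greedy thinning* selects a maximal $r/4$-separated subset. It has $\kappa=1/2$, but its cost can be quadratic in the number of points.

*Grid thinning* has $\kappa=1/(2m^{5/2})$. Fix orthonormal coordinates centered at $d$ and put $s=r/(4m^{3/2})$. For $j=0,\dots,N$ in turn, retain one point in each occupied cell of the cubic grid of side $s$ shifted by $(js/m)(1,\dots,1)$. Each discarded point ends up within $ms\sqrt N\le r/4$ of a survivor. If two points are less than $s/m$ apart, then each coordinate separates them in at most one of the $N+1$ grids, so they cannot both survive. Cell indices can be found by bisection and sorted by radix sort, at a cost per point that is polynomial in $m$ and $\log(b/r)$.

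## IV. Theoretical Analysis

We first show that the equation-error step acts as a global proximal step on $\mathcal M$ and that it can be computed in polynomial time. We then study the two methods. All errors are measured in $\mathbb R^N$, so the map $x\mapsto p(x)$ never has to be inverted. This is why no condition number appears.

### A. Accuracy and Cost of the Equation-Error Step

**Proposition 1:** Let $y,c\in\mathcal B$, $0<\tau\le b^2$, and $q=\mathrm{EE}(y,c,\tau)$. Then every $p\in\mathcal M$ with $\|p-d\|<b$ satisfies

$$\|y-q\|^2+\theta\|q-c\|^2\le\|y-p\|^2+3\theta\|p-c\|^2+\tau. \tag{5}$$

*Proof:* At a point $x\in X_c$, write

$$s_i=\|x\|_2+c_i,\qquad\delta=p(x)-c,\qquad\tilde\delta=p^c(x)-c,\qquad\xi=p^c(x)-p(x).$$

Since $\delta_i=\|x-a_i\|_2-s_i$, direct expansion gives

$$\xi_i=\frac{\delta_i^2}{2s_i},\qquad \tilde\delta_i=\delta_i\,\frac{\|x-a_i\|_2+s_i}{2s_i}.$$

In particular, $|\delta_i|\le2|\tilde\delta_i|$. From $s_i\ge\|a_i\|_2/3$, the definition of $\ell$, and (1), we obtain

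$$\|\xi\|\le\frac{3}{2\ell}\max_i\delta_i^2\le\frac3\ell\min\big\{\|\delta\|^2,\ 4\|\tilde\delta\|^2\big\}. \tag{6}$$

By continuity, it suffices to prove (5) for $p=p(x')$ with $x'\in\mathbb R^n$. The triangle inequality gives $2\|x'\|_2+p_i\ge\|a_i\|_2$. Using $d_i\ge0$ and (1), we get

$$2(\|x'\|_2+c_i)\ge\|a_i\|_2+2c_i-p_i\ge\|a_i\|_2-3\sqrt2\,b\ge\tfrac23\|a_i\|_2 .$$

Thus $x'\in X_c$.

At $x'$ we have $\|\delta\|\le2b$, so $\|\xi\|\le0.04b$ and $\|z-p^c(x')\|\le2.04b$. By (3) and $\tau\le b^2$, it follows that $\|z-p^c(x^+)\|\le2.3b$. At both $x'$ and $x^+$ we therefore have $\|\tilde\delta\|\le4.3b$, and (6) gives $\|\xi\|\le0.8b$.

Let $\bar U$ be defined like $U$, with $p(x)$ in place of $p^c(x)$. By (3) and (6), at both points,

$$|U-\bar U|\le(1+2\theta)(2\cdot2.3b+0.8b)\|\xi\|\le\frac{17}{15}\cdot5.4b\cdot\frac3\ell\|\delta\|^2\le\theta\|\delta\|^2 .$$

Substituting this into $U(x^+)\le U(x')+\tau$ proves (5). ■

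To bound the cost of the step, we use three known facts.

- If $G$ and $J$ are symmetric, then $u^TGu>0$ for all $u\neq0$ with $u^TJu=0$ if and only if $G-\lambda J\succ0$ for some $\lambda\in\mathbb R$ [15].
- A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and in the degrees of its polynomials [16].
- A quadratic function with coefficients bounded by $\Lambda$ can be minimized over the unit sphere of $\mathbb R^n$ to accuracy $\tau$ in time polynomial in $n$ and $\log(\Lambda/\tau)$ [17].

**Proposition 2:** The step $\mathrm{EE}(y,c,\tau)$ can be carried out in time polynomial in $m$, $n$, and $\log(A^2/\tau)$.

*Proof:* We have $X_c=\{R\omega:R\ge R_0,\ \|\omega\|_2=1\}$ for an explicit $R_0\ge0$. By (3), it suffices to minimize $g(R,\omega)=\|z-p^c(R\omega)\|^2$ to accuracy $\tau/2$. Observe that $|c_i|,|z_i|\le3A$, that $R+c_i\ge R-R_0+\ell/3$, and that

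$$\frac{\partial}{\partial R}\,p_i^c(R\omega)=-\frac{\|a_i+c_i\omega\|_2^2}{2(R+c_i)^2}.$$

Hence there is an explicit $\Lambda=O(mA^4/\ell^2)$ that bounds $g$ and its coefficients as a quadratic in $\omega$, and satisfies $|\partial g/\partial R|\le\Lambda\ell/(R-R_0+\ell)^2$. Restricting $R$ to $[R_0,R_0+10\Lambda\ell/\tau]$ therefore loses at most $\tau/10$. So does changing $R$ by at most $\tau\ell/(10\Lambda)$.

Write $g(R,\omega)-\gamma=(\omega,1)^TG(R,\gamma)(\omega,1)$, where $G$ is symmetric and rational in $R$ with denominator $\prod_i(R+c_i)^2$. Let $J=\mathrm{Diag}(I_n,-1)$. By the first fact, $\min_\omega g(R,\omega)>\gamma$ if and only if some $\lambda$ makes all leading principal minors of $G(R,\gamma)-\lambda J$ positive. After clearing the positive denominators, these minors are $n+1$ polynomials of degree $O(mn)$ in $(R,\lambda)$, which can be computed by interpolation. By the second fact, we can decide in polynomial time whether a given interval contains an $R$ with $\min_\omega g(R,\omega)\le\gamma$.

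Bisection on $\gamma$ finds an attainable level within $\tau/10$ of the restricted minimum. Bisection on the interval then locates an $R$ attaining this level, up to an error of $\tau\ell/(10\Lambda)$. This takes $O(\log(\Lambda/\tau))=O(\log(mA^2/\tau))$ tests, since $\tau\le\ell^2$. The third fact supplies $\omega$ with a further loss of at most $\tau/10$. ■

### B. Global Linear Convergence of the Iterated Method

The iterated method succeeds when no distant point of $\mathcal M$ nearly ties with $\hat p$, in the sense that

$$F(p)\ge f^*+\eta\|p-\hat p\|^2\quad\text{for all }p\in\mathcal M. \tag{7}$$

To estimate the probability of (7), put $p^\star=p(x^\star)$ and define

$$W(u)=\sup_{p\in\mathcal M\setminus\{p^\star\}}\frac{|\langle u,p-p^\star\rangle|}{\|p-p^\star\|},\qquad D=\frac{\mathbb E\,W(\nu)^2}{\sigma^2}.$$

Clearly $1\le D\le N$.

**Lemma 1:** For every $\eta>0$, inequality (7) holds with probability at least $1-4\eta D$. Moreover, $D\le Cn\log m$ for an absolute constant $C$.

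*Proof:* We may assume $\eta\le1/4$. Translate $\mathbb R^N$ so that $p^\star=0$, and let $\phi$ be the density of $d=\nu$. Let $\mathcal G$ be the closed set of data for which (7) holds.

Choose a Borel map $\pi$ such that $\pi(u)$ is a point of $\mathcal M$ nearest to $u/(1-\eta)$, and put $\Psi(u)=u+\eta\pi(u)$. For $p\in\mathcal M$, the function $y\mapsto\|y-p\|^2-\|y-\pi(u)\|^2$ is affine. It is nonnegative at $u/(1-\eta)$ and equals $\|p-\pi(u)\|^2$ at $\pi(u)$. Its value at $\Psi(u)$ is thus at least $\eta\|p-\pi(u)\|^2$, which shows that $\Psi(u)\in\mathcal G$.

Nearest-point maps are monotone, so $\|\Psi(u)-\Psi(u')\|\ge\|u-u'\|$. The inverse of $\Psi$ is therefore $1$-Lipschitz on a subset of $\mathcal G$ and does not increase volume. Consequently,

$$\Pr(d\in\mathcal G)\ge\int\phi(\Psi(u))\,du\ge1-\frac1{\sigma^2}\,\mathbb E\Big[\eta\langle\nu,\pi(\nu)\rangle+\frac{\eta^2}2\|\pi(\nu)\|^2\Big],$$

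where the last step uses $e^{-t}\ge1-t$. Since $0\in\mathcal M$, we have $(1-\eta)\|\pi(\nu)\|^2\le2\langle\nu,\pi(\nu)\rangle\le2W(\nu)\|\pi(\nu)\|$. The expression in brackets is thus at most $2\eta W(\nu)^2/(1-\eta)^2\le4\eta W(\nu)^2$. This proves the first claim.

For the second, note that $W(\nu)=\sup_v|\sum_{i=1}^m v_ig_i|$, where $v$ runs over a family of Euclidean unit vectors in $\mathbb R^m$ of the form

$$v_i=\frac{\|x-a_i\|_2-\|x^\star-a_i\|_2-t}{\lambda},\qquad x\in\mathbb R^n,\ t\in\mathbb R,\ \lambda>0 .$$

Classify these vectors by which of the inequalities $v_i\ge j/m$ they satisfy, for integers $|j|\le m$. Each inequality is decided by the signs of two polynomials of degree at most two in $(x,t,\lambda)$. Any $s$ such polynomials in $k$ variables have at most $(O(s))^k$ sign patterns [18], so there are $m^{O(n)}$ classes. Each class has diameter at most $m^{-1/2}$. Hence $W(\nu)$ is at most $(\sum_i g_i^2/m)^{1/2}$ plus the largest modulus of $m^{O(n)}$ variables with law $\mathcal N(0,\sigma^2)$. This gives $D=O(n\log m)$. ■

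Now suppose that $\|\nu\|\le b/2$ and that (7) holds with $\eta=8\theta$. Then $\|\hat p-d\|\le b/2$. We claim that $\|c^k-\hat p\|^2\le2^{-k-2}b^2$ for all $k$, which also keeps $c^k$ in $\mathcal B$. The claim holds for $k=0$. If it holds for $k$, then (7) and (5) give

$$8\theta\|c^{k+1}-\hat p\|^2\le F(c^{k+1})-f^*\le3\theta\|c^k-\hat p\|^2+2^{-k-2}\theta b^2\le2^{-k}\theta b^2,$$

so it holds for $k+1$. Combining this induction with Lemma 1 proves our first main result.

**Theorem 1:** Let the distinct sensors and the source be arbitrary, and let $b\le\ell/300$. With probability at least

$$1-\Pr(\|\nu\|>b/2)-640\,Db/\ell,\qquad\text{where }D\le\min\{m-1,\ Cn\log m\},$$

the iterates (4) are defined for all $k\geq1$ and satisfy

$$f(x^k)-f^*\le2^{1-k}\theta b^2,\qquad\|p(x^k)-\hat p\|^2\le2^{-k-2}b^2 .$$

On this event, every accumulation point of $\{x^k\}$ is a global solution of (2).

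By Gaussian concentration, $\Pr(\|\nu\|>(\sqrt m+t)\sigma)\le e^{-t^2/2}$. For instance, if $b=6\sqrt m\,\sigma\le\ell/300$, then the failure probability is $e^{-2m}+O(n\sqrt m\log m\cdot\sigma/\ell)$.

### C. Correctness of the Branching Method

Let $d$ be arbitrary, and assume that $b\le\ell/(1280\sqrt m)$. Whenever $f^*<b^2$, inequality (5) with $y=c=d$ and $p=\hat p$ gives

$$F(q^0)\le f^*+2\theta f^*+\theta b^2/64. \tag{8}$$

If $f^*\le b^2/25$, then the right-hand side is less than $b^2/16$, so the data are not rejected.

Suppose from now on that the data are not rejected, so that $f^*\le F(q^0)\le b^2/16$. We show that the following properties hold at the start of each round and at termination:

$$\operatorname{dist}(\hat p,P)\le r,\qquad F\le f^*+\theta r^2\ \text{ on }P,\qquad P\text{ is }\kappa r\text{-separated}. \tag{9}$$

They hold initially by (8) and $\|q^0-\hat p\|\le b/2$.

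Assume (9) at the start of a round. Each $c\in P$ is then within $b/3$ of $d$, so $Z_c\subset\mathcal B$. Also, $h\le64\theta\sqrt N\,b\le b$. All steps in the round therefore have admissible arguments. For a probe $q=\mathrm{EE}(d+hv,c,\theta r^2)$, inequality (5) becomes

$$F(q)+\theta\|q-c\|^2\le F(p)+2h\langle v,q-p\rangle+3\theta\|p-c\|^2+\theta r^2. \tag{10}$$

Choose $c\in P$ with $\|c-\hat p\|\le r$, and put $p=\hat p$ in (10). As $F(q)\ge f^*$, we get $\langle v,\hat p-q\rangle\le2\theta r^2/h=w$. In the final pass of probing, we also have $\langle v,q-c\rangle\le w$ for every $v$. Hence

$$\operatorname{dist}(\hat p,c+V_c)\le2w\sqrt N=r/32 .$$

The lattice has covering radius at most $r/32$ in $c+V_c$, so some $c'\in Z_c$ lies within $r/16$ of $\hat p$. By (5), the output $q'$ computed from $c'$ satisfies

$$F(q')+\theta\|q'-c'\|^2\le f^*+\theta r^2/64 .$$

Thus $q'$ is kept, and $\|q'-\hat p\|\le r/8+r/16<r/4$. The new set $P$ therefore contains a point within $r/2$ of $\hat p$. Every kept point has $F\le f^*+\theta r^2/32$, and the separation holds by construction. This proves (9) with $r/2$ in place of $r$.

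At termination we have $\theta r^2\le\varepsilon$, so the returned location is $\varepsilon$-optimal.

### D. Expected Complexity of the Branching Method

A round could in principle take exponentially many steps. We will show that this forces the near-optimal points to have a large convex hull. The next lemma says that this hull is small on average. Let $\beta_j$ denote the volume of the unit ball in dimension $j$.

**Lemma 2:** Let $\mathcal M\subset\mathbb R^N$ be any nonempty compact set, and let $d$ be an isotropic Gaussian vector with variance $\sigma^2$ and arbitrary mean. Suppose that $b\ge\sigma\sqrt N$, $\alpha>0$, $0<\rho\le b/2$, and $\rho^2\ge N^{3/2}b\alpha/\sigma$. Define

$$K(y)=\operatorname{conv}\big\{p\in\mathcal M:\ \|y-p\|\le b/2,\ \ \|y-p\|^2\le\operatorname{dist}(y,\mathcal M)^2+\alpha\big\},$$

and let $K_\rho(y)$ be its closed $\rho$-neighborhood. Then

$$\mathbb E\operatorname{vol}K_\rho(d)\le6\,\beta_N\rho^N .$$

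*Proof:* Translate so that $d$ has mean zero, and let $\phi$ be its density. If $p$ and $p'$ belong to the sets that generate $K(y)$ and $K(y')$, then

$$\|y-p\|^2\le\|y-p'\|^2+\alpha,\qquad\|y'-p'\|^2\le\|y'-p\|^2+\alpha .$$

Adding these gives

$$\langle y-y',p-p'\rangle\ge-\alpha. \tag{11}$$

The left-hand side is affine in $(p,p')$, so (11) holds for all $p\in K(y)$ and $p'\in K(y')$.

The expectation is the integral of $\phi(y)$ over the closed set $\Gamma=\{(y,q):q\in K_\rho(y)\}$. Put $\eta=\sigma/(2b\sqrt N)\le1/(2N)$, and change variables from $(y,q)$ to $(u,q)$, where $u=(1-\eta)y+\eta q$. The Jacobian factor is $(1-\eta)^{-N}\le2$.

Suppose that $(y,q),(y',q')\in\Gamma$ have the same $u$. Then $y-y'=-\frac{\eta}{1-\eta}(q-q')$. Apply (11) to points $p\in K(y)$ and $p'\in K(y')$ within $\rho$ of $q$ and $q'$. This gives

$$\|q-q'\|^2-2\rho\|q-q'\|\le\langle q-q',p-p'\rangle\le\alpha/\eta .$$

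For fixed $u$, the admissible points $q$ thus form a set of diameter at most $2\rho+\alpha/(2\eta\rho)$. A ball has the largest volume among sets of given diameter, so this set has volume at most

$$\beta_N\rho^N\Big(1+\frac{\alpha}{4\eta\rho^2}\Big)^N\le e^{1/2}\beta_N\rho^N .$$

On $\Gamma$ we have $\|u-y\|=\eta\|q-y\|\le\eta b$. Hence

$$\phi(y)\le\phi(u)\exp\Big(\frac{\|u\|}{2\sigma\sqrt N}\Big)\le\phi(u)\exp\Big(\frac14+\frac{\|u\|^2}{4N\sigma^2}\Big).$$

The last function has integral $e^{1/4}(1-\frac1{2N})^{-N/2}\le\sqrt2\,e^{1/4}$. The lemma follows because $2\sqrt2\,e^{3/4}<6$. ■

Assume now that

$$b\ge\sigma\sqrt m,\qquad m^5b^2\le c_0\,\kappa^2\sigma\ell, \tag{12}$$

where $c_0>0$ is a sufficiently small absolute constant. Then $b/\ell\le c_0/m^5$, so Section IV-C applies. For each of the predetermined radii $r$, let

$$T_r=\sum_{c\in P}71^{k_c}$$

in the corresponding round, with $T_r=0$ if the data are rejected. We use the standard facts that $\beta_j^{1/j}$ decreases in $j$ and is at most $\sqrt{2\pi e/j}$.

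The lattice cubes centered at the points of $Z_c$ lie in a $k_c$-dimensional ball of radius $34r/32$. Comparing volumes gives $|Z_c|\le(17\sqrt{2\pi e})^{k_c}\le71^{k_c}$. Probing at $c$ takes at most $2N(k_c+1)$ steps. The round therefore takes at most $2mT_r$ steps.

To bound $T_r$, we apply Lemma 2 with

$$\alpha=2^{15}N\theta r^2,\qquad\rho=\frac{\kappa r}{2\cdot10^5N}.$$

The hypothesis $\rho^2\ge N^{3/2}b\alpha/\sigma$ requires $N^{9/2}b^2$ to be at most an absolute constant times $\kappa^2\sigma\ell$, which follows from (12). Condition (12) also gives $f^*+\alpha\le b^2/4$ when the data are not rejected.

Let $q$ be an accepted probe at $c\in P$ with direction $v$, and put $L=\|q-c\|$. Taking $p=c$ in (10) and using (9), we get

$$F(q)-f^*+\theta L^2\le2h\langle v,q-c\rangle+2\theta r^2. \tag{13}$$

This has two consequences. First, $2hL-\theta L^2\le h^2/\theta$, so $F(q)-f^*\le h^2/\theta+2\theta r^2\le\alpha$. Thus both $q$ and $c$ lie in $K(d)$. Second, $2\theta r^2=hw$ and $\langle v,q-c\rangle>w$, so (13) gives $\theta L^2\le3h\langle v,q-c\rangle\le3h\langle v,q-c\rangle^2/w$. It follows that

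$$\langle v,q-c\rangle\ge\frac{w}{\sqrt6\,r}\,L .$$

If the edge $q-c$ is longer than $\kappa r/4$, shorten it to that length. In either case, its component along $v$ is at least $\kappa w/10$. Moreover, $v$ is orthogonal to all edges accepted earlier at $c$. Writing $k=k_c$, we see that the resulting edges span a $k$-simplex in $K(d)$. This simplex lies within $\kappa r/4$ of $c$ and has $k$-dimensional volume at least $(\kappa w/10)^k/k!$.

Add to the simplex a ball of radius $\rho$ in $V_c^\perp$. Since $k!\le N^k$ and $\beta_{N-k}/\beta_N\ge\beta_N^{-k/N}\ge(N/(2\pi e))^{k/2}$, we obtain a subset of $K_\rho(d)$ of volume at least

$$\frac{(\kappa w/10)^k}{k!}\,\beta_{N-k}\,\rho^{N-k}\ge\Big(\frac{\kappa r}{640\sqrt{2\pi e}\,N\rho}\Big)^k\beta_N\rho^N\ge71^k\beta_N\rho^N .$$

This subset lies in the open ball of radius $\kappa r/2$ about $c$. By (9), the subsets belonging to different centers are disjoint. Hence $T_r\,\beta_N\rho^N\le\operatorname{vol}K_\rho(d)$, and Lemma 2 yields

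$$\mathbb E\,T_r\le6 .$$

There are at most $\lceil\log_4(b^2/\varepsilon)\rceil$ rounds. Together with Section IV-C, this proves our second main result.

**Theorem 2:** Let the distinct sensors be arbitrary, and let $0<\varepsilon<b^2$.

(a) Suppose that $b\le\ell/(1280\sqrt m)$. For every $d\in\mathbb R^N$, the branching method either rejects, in which case $f^*>b^2/25$, or returns $x\in\mathbb R^n$ with $f(x)\le f^*+\varepsilon$.

(b) Suppose that (12) holds and that $d=\mu+\nu$ for an arbitrary fixed $\mu\in\mathbb R^N$. Then the expected number of equation-error steps is at most $1+12m\lceil\log_4(b^2/\varepsilon)\rceil$.

Part (b) does not require $\mu=p(x^\star)$, so it also applies to biased measurements. For the model of Section II, we obtain the following consequence.

**Corollary 1:** There is an absolute constant $c>0$ with the following property. Let the dimension, the distinct sensors, and the source be arbitrary, and suppose that $\sigma\le c\ell/m^{11}$. Run the branching method with grid thinning, $b=15\sqrt m\,\sigma$, and $0<\varepsilon<b^2$. Its expected running time is polynomial in $m$, $n$, and $\log(A^2/\varepsilon)$. Every location it returns is $\varepsilon$-optimal for (2). It returns a location whenever $\|\nu\|\le3\sqrt m\,\sigma$, which has probability at least $1-e^{-2m}$.

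*Proof:* Condition (12) holds with $\kappa=1/(2m^{5/2})$ if $c$ is small. When $\|\nu\|\le3\sqrt m\,\sigma$, we have $f^*\le\|\nu\|^2\le b^2/25$. The claims about the output thus follow from Theorem 2(a).

All tolerances satisfy $\log(A^2/\tau)=O(\log(A^2/\varepsilon))$, so each step takes polynomial time by Proposition 2. Enumerating the lattices and thinning by grids take polynomial time per point. The time spent in a round is therefore at most a polynomial times $T_r$, and $\mathbb E\,T_r\le6$. ■

With greedy thinning and the same $b$, the bound on the expected number of steps already holds for $\sigma\le c\ell/m^6$.

## V. Examples

The following examples are analytical. We report no numerical experiments.

*Example 1.* The array used in [5] consists of the corners and edge midpoints of $[-40,40]^2$. It has $\ell=40/\sqrt{3.65}\approx20.9$. For a source at a large distance $R$, the radial derivative of each $p_i$ is $O(R^{-2})$. The eigenvalue in the noise condition of [5] is then $O(R^{-4})$. In contrast, the noise conditions and the bounds in Theorems 1 and 2 are uniform in the source location. They apply whether the source is inside the array, on a sensor, or arbitrarily far away.

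*Example 2.* Place the sensors at $(i\Delta,0)$ for $i=1,\dots,m$, and the source at the origin. The Fisher information matrix is zero, and the source is not identifiable. The guarantees in [5] and [7] do not apply at any noise level. However, $\ell\ge\sqrt3\,\Delta/\pi$, so Theorem 1 gives linear convergence to the global optimal value except with probability $e^{-2m}+O(\sqrt m\log m\cdot\sigma/\Delta)$. A bound of the same order holds after moving each sensor by up to $\Delta/4$ and moving the source anywhere.

## VI. Conclusion

We have shown that the ML problem of TDOA-based source localization can be solved globally for every geometry, provided that the Gaussian noise is sufficiently small relative to the sensor spacing. In this regime, poor conditioning can make the ML estimate inaccurate, but it does not make the likelihood hard to maximize. An equation-error step costs more than a gradient step, and we have not optimized the constants or the powers of $m$. We leave open whether expected time polynomial in both $m$ and $n$ is achievable at every noise level.
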